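\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qf}{Q_{\mathrm{fresh}}}
\newcommand{\Qr}{Q_{\mathrm{reuse}}}

\title{Does Interpolation Replace Variance Reduction?\\
Tight Bounds for Nonconvex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all sample gradients vanish at the solution, stochastic gradient descent (SGD) with a large fixed step is widely expected to make variance reduction unnecessary. We determine when this is true in the worst case for nonconvex losses. Suppose the losses are nonnegative and $L$-smooth, and their mean is $L_F$-smooth, has minimum zero, and satisfies the Polyak--{\L}ojasiewicz inequality with constant $\mu$. Put $\kappa=L/\mu$ and $\kappa_F=L_F/\mu$, and let $N\le\kappa$ be the strong growth constant. Reducing the loss from $\Delta$ to $\epsilon$ takes $\Theta(N\kappa_F\log(\Delta/\epsilon))$ queries if each sample is used once, and $\Theta(\min\{N\kappa_F,\sqrt N\kappa\}\log(\Delta/\epsilon))$ queries if samples can be reused. The lower bounds hold for all randomized algorithms. In terms of $\kappa$ alone the two complexities are $\kappa^2$ and $\kappa^{3/2}$, against $\kappa$ for convex losses. Thus SGD is minimax optimal exactly when $N=O((L/L_F)^2)$. We also show that large fixed steps can make SGD stall for arbitrarily long.
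\end{abstract}

\section{Introduction and Motivation}

This paper concerns the cost of solving
\begin{equation}\label{eq:risk}
\min_{w\in\R^d}\ \bigl\{F(w)=\E[f(w;\xi)]\bigr\}
\end{equation}
from sampled values and gradients. If $\xi$ is uniform on $n$ training examples, then \eqref{eq:risk} is the finite sum
\begin{equation}\label{eq:sum}
\min_{w\in\R^d}\ \Bigl\{F(w)=\frac1n\sum_{i=1}^nf_i(w)\Bigr\}.
\end{equation}
With a fixed step, SGD \cite{RM} stops improving at a level set by the gradient noise. Variance reduction methods \cite{SVRG,SARAH,SPIDER,PAGE} lower the noise by evaluating the same sample at two points.

Nguyen, Nguyen, Phan, Kalagnanam and Scheinberg \cite{source} found that in trained classifiers almost all sample gradients are tiny. They proposed that this lets plain SGD with a large fixed step keep pace with gradient descent and with variance reduction. For convex losses they prove such a statement. For nonconvex losses they need a second hypothesis, their Assumption~1, which is a growth bound along the trajectory with a constant $N$. Both the step size and the rate then lose a factor $N$, and the values of $N$ they measure range from $984$ to $12000$. Is this factor a defect of the proof, a defect of SGD, or a cost that every method must pay?

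We test the proposal in a setting that favors it. Each loss is nonnegative and $L$-smooth, and $F$ satisfies the Polyak--{\L}ojasiewicz (PL) inequality $\norm{\nabla F}^2\ge2\mu F$. Then every stationary point has zero loss and \emph{all} sample gradients vanish there. This is called interpolation. In the notation of \cite{source}, $p_\epsilon=1$ for every $\epsilon$. The setting is also a standard model of overparameterized learning \cite{BBM,LZB}. Write $\kappa=L/\mu$ and $\kappa_F=L_F/\mu$, where $L_F\le L$ is the smoothness constant of $F$.

For convex losses, order $\kappa$ samples per constant factor of progress are sufficient \cite{MBB} and in general necessary \cite{WS21}; see also \cite{NDDG}. Without convexity, the known guarantees for SGD use the small step $\mu/(LL_F)$ and need order $\kappa\kappa_F$ samples \cite{BBM,GSL,KR}, or $N\kappa_F$ under strong growth \cite{VBS}. Liu et al.\ \cite{aiming} emphasized this gap and recovered the convex rate under an additional ``aiming'' condition.

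Existing lower bounds do not say whether the gap is real. Deterministic PL minimization needs $\Omega(\kappa\log(1/\epsilon))$ gradients \cite{YFL}. The stochastic bounds in \cite{ACD,DS,Fazla,MKT} constrain the variance, and do not require nonnegative $L$-smooth losses with a common zero. The finite-sum bounds with a factor $\sqrt n$ in \cite{SPIDER,ZG,BLL} use mean-squared smoothness, which allows individual losses to be much less smooth than $L$.

Two simple ways of adding noise to a hard deterministic function show the difficulty.
\begin{itemize}
\item[(i)] Return $\nu F$ with probability $1/\nu$, and zero otherwise. This slows every method by a factor $\nu$. It also multiplies $L$ by $\nu$, so the lower bound is still only $\Omega(\kappa)$.
\item[(ii)] Add large noise only in the direction that the method must discover next. The noise must then switch quickly between directions, which again inflates $L$. Keeping it on in all directions violates the inequality $\norm{\nabla f}^2\le2Lf$, which nonnegativity imposes.
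\end{itemize}
We make progress depend instead on a long sequence of secret \emph{keys}, all presented in the same block of coordinates. Slowly varying noise in that one block hides each key in turn.

\medskip
\noindent\textbf{Main result.} \textit{Under interpolation and the PL inequality, the worst-case cost in terms of $\kappa$ is $\Theta(\kappa^2\log(1/\epsilon))$ with fresh samples and $\Theta(\kappa^{3/2}\log(1/\epsilon))$ with reused samples. No method attains the convex rate, and variance reduction beats every fresh-sample method by a factor $\sqrt\kappa$.}
\medskip

In more detail, the contributions are as follows.
\begin{itemize}
\item We determine both complexities, up to universal constants, as functions of $\kappa$, $\kappa_F$, $N$ and the accuracy. With reuse we also determine the dependence on $n$. To our knowledge, these are the first lower bounds above $\kappa\log(1/\epsilon)$ for this class.
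\item We obtain a criterion: SGD is optimal among all methods exactly when $N=O((L/L_F)^2)$.
\item We show that the nonconvex step size and rate of \cite{source} cannot be improved by more than a constant. Without their Assumption~1, the cost of reaching $\norm{\nabla F}^2\le\epsilon$ with fresh samples rises from order $1/\epsilon$ to order $1/\epsilon^2$, even when $p_\epsilon=1$.
\end{itemize}

The lower bounds are the new part. The upper bounds come from SGD and PAGE \cite{PAGE}, with small changes to their usual analyses. Our construction borrows a gated chain and a soft projection from \cite{CDHS}, a smooth indicator of progress from \cite{ACD}, geometric rescaling from \cite{YFL}, and hidden random directions from \cite{WS16}. For finite sums we spread one direction over many components. We recall a recent preprint that uses such a device, called ``dense weak hiding'', for individually smooth finite sums. We cannot give a precise reference, and we claim neither that device nor the $\sqrt n$ bound without interpolation.

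Section~\ref{sec:results} states the results. Section~\ref{sec:hard} describes the hard instances, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Complexity Analyses of Stochastic Gradient Algorithms}\label{sec:results}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants only.

\begin{defn}
Let $0<\mu\le L_F\le L$, $\Delta>0$ and $1\le N\le\kappa$. The class $\mathcal P$ consists of all problems \eqref{eq:risk}, in all dimensions, such that every $f(\cdot;\xi)$ is nonnegative and $L$-smooth, $F$ is $L_F$-smooth, $F(0)\le\Delta$, and for all $w$,
\begin{align}
\norm{\nabla F(w)}^2&\ge2\mu F(w),\label{eq:PL}\\
\E\norm{\nabla f(w;\xi)}^2&\le N\norm{\nabla F(w)}^2.\label{eq:growth}
\end{align}
\end{defn}

Condition \eqref{eq:growth} is the strong growth condition \cite{VBS}. Sample gradients vanish at stationary points, so it implies Assumption~1 of \cite{source} with the same $N$. The choice $N=\kappa$ imposes no growth assumption at all, because
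\begin{equation}\label{eq:auto}
\E\norm{\nabla f(w;\xi)}^2\le2LF(w)\le\kappa\norm{\nabla F(w)}^2 .
\end{equation}

\begin{defn}
A query specifies $w$ and returns $f(w;\xi)$ and $\nabla f(w;\xi)$. With \emph{fresh samples}, $\xi$ is a new independent draw that is not otherwise revealed. With \emph{reused samples}, the algorithm may also query any earlier draw again, and on a finite sum it may name the index.

The complexities $\Qf$ and $\Qr$ are the least numbers of queries with which some randomized algorithm, on every problem in $\mathcal P$, outputs $w$ with $F(w)\le\epsilon$ with probability at least $1/2$.
\end{defn}

Algorithms know the parameters of the class and have unlimited memory and computation. Throughout, $0<\epsilon\le\Delta/400$ and $\kappa_F\ge\kappa_0$, where $\kappa_0$ is a universal constant.

\begin{algorithm}[h]
\caption{SGD with step size $\eta$ and batch size $b$}\label{alg:sgd}
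\begin{algorithmic}
\STATE Set $w_0=0$.
\FOR{$t=0,1,\dots$}
\STATE Let $g_t$ be the mean of $b$ fresh sample gradients at $w_t$, and set $w_{t+1}=w_t-\eta g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Fresh samples}

This model contains SGD with any schedule of steps and batches. It also contains momentum, averaging, Adam and stochastic Polyak steps.

\begin{thm}\label{thm:fresh}
We have $\Qf\asymp N\kappa_F\log(\Delta/\epsilon)$. Algorithm~\ref{alg:sgd} with $b=1$ and $\eta=1/(L_FN)$ attains this bound.
\end{thm}

\begin{cor}\label{cor:fresh}
With no growth assumption, $\Qf\asymp\kappa\kappa_F\log(\Delta/\epsilon)$. For $L_F=L$ this is $\kappa^2\log(\Delta/\epsilon)$.
\end{cor}

So the rate of \cite{BBM} is optimal. For SGD itself, a larger step can stop progress altogether.

\begin{thm}\label{thm:step}
Let $L_F=L$. There is a universal constant $C$ with the following property. For every batch size $b$, every horizon $H$ and every step size
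\[
\frac{Cb}{LN}\le\eta\le\frac2L,
\]
there is a problem in $\mathcal P$ on which, with probability at least $0.99$, Algorithm~\ref{alg:sgd} has $F(w_t)\ge\Delta/2$ for all $t\le H$.
\end{thm}

For $b=1$ and $N=\kappa$, the failure begins at step size $C\mu/L^2$.

\subsection{Reused samples}

\begin{thm}\label{thm:reuse}
We have
\[
\Qr\asymp\min\bigl\{N\kappa_F,\ \sqrt N\,\kappa\bigr\}\log(\Delta/\epsilon).
\]
If $\mathcal P$ is restricted to finite sums with $n$ terms, the same formula holds with $N$ replaced by $\min\{N,n\}$. The lower bounds remain valid if a query returns the germ of the sampled loss at the query point.
\end{thm}

The last sentence covers methods that use higher derivatives. The upper bound needs only two queries per sample.

\begin{cor}\label{cor:reuse}
The price of not reusing samples is
\[
\Qf/\Qr\asymp\max\bigl\{1,\ \sqrt N\,L_F/L\bigr\}.
\]
With no growth assumption, SGD is optimal up to a constant if and only if $L_F=O(\sqrt{L\mu})$. For $L_F=L$ and no growth assumption, $\Qr\asymp\kappa^{3/2}\log(\Delta/\epsilon)$.
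\end{cor}

\subsection{General nonconvex objectives}

We now drop \eqref{eq:PL} and measure progress by the gradient norm, as in \cite[Theorem~3]{source}.

\begin{cor}\label{cor:stationary}
Let $N\in[1,\infty]$, and let $K=L\Delta/\epsilon$ exceed a universal constant. Consider problems with nonnegative $L$-smooth losses, $F(0)\le\Delta$, and \eqref{eq:growth} if $N<\infty$. Suppose that $F$ has stationary points and is zero at all of them. The complexity of finding $w$ with $\norm{\nabla F(w)}^2\le\epsilon$ with probability $1/2$ is
\[
\Theta\bigl(K\min\{N,K\}\bigr)\ \text{ with fresh samples},\qquad
\Theta\bigl(K\sqrt{\min\{N,K\}}\bigr)\ \text{ with reused samples}.
\]
\end{cor}

Gradient descent needs $O(K)$ iterations. A stochastic method can match this count only if $N=O(1)$.

\section{The Hard Instances}\label{sec:hard}

One objective serves for all the lower bounds. Only the way in which its keys are hidden changes.

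\subsection{The objective}

Fix positive integers $T,R,D$. For $x\in\R^D$ and $z\in[-1,1]$, let
\[
\rho(x)=\frac{x}{\sqrt{1+\norm x^2}},\qquad
\psi(x)=(\norm x-1)_+^2,\qquad
\phi(z)=1-\tfrac29\bigl(\tfrac12-z\bigr)_+^2\in[\tfrac12,1].
\]
Fix nondecreasing $C^\infty$ functions $\alpha,\beta:\R\to[0,1]$. The function $\alpha$ is $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. The function $\beta$ is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac38,\infty)$.

There are $T(R+1)$ \emph{links}. Link $j$ belongs to \emph{stage} $e(j)=\lceil j/T\rceil$, and stage $e$ has scale $\lambda_e=2^{-e}$. The variable is
\[
w=\bigl((\lambda_{e(j)}x_j)_{j\le T(R+1)},\ (\lambda_ey_e)_{e\le R}\bigr),\qquad x_j,y_e\in\R^D .
\]
We call $x_j$ and $y_e$ the normalized blocks. Each link has a hidden unit vector $u_j$. Each link $j\le TR$ also has a hidden unit vector $\theta_j$, its key. Define scores and gates by
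\[
z_j=\ip{u_j}{\rho(x_j)},\qquad s_j=\ip{\theta_j}{\rho(y_{e(j)})},\qquad
\gamma_1=1,\qquad\gamma_j=\beta(z_{j-1})\quad(j>1),
\]
and define locks by
\[
S_j=\sum_{k=j}^{T(e(j)+1)}\alpha(z_k),\qquad
\ell_j=(1-\alpha(S_j))(1-\alpha(s_j)),\qquad a_j=\gamma_j\ell_j .
\]
In the last stage, $j>TR$, put $s_j=\ell_j=a_j=0$. The objective is
\begin{equation}\label{eq:F}
F(w)=\sum_j\lambda_{e(j)}^2\Bigl[1-\gamma_j\Bigl((1-\ell_j)\phi(z_j)+\ell_j\frac{1+s_j}{4}\Bigr)+\psi(x_j)\Bigr]
+\sum_{e\le R}\lambda_e^2\psi(y_e).
\end{equation}

Once $z_{j-1}$ is large, gate $j$ is open, but link $j$ is still locked. The gradient then says nothing about $u_j$, and it pulls the shared block $y_{e(j)}$ toward the key $\theta_j$. Aligning with the key releases the lock and exposes $u_j$. Raising $z_j$ records this progress and frees the shared block for the next key.

The fraction of stage $e+1$ that is still untouched is
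\[
\omega_e=\frac1T\sum_{k:\,e(k)=e+1}(1-\alpha(z_k))\in[0,1].
\]

\subsection{The losses}

Fix positive integers $h$ and $\nu$, with $h$ dividing $D$. Finding one key will cost order $h\nu$ queries.

\paragraph{Type A (fresh samples).}
Draw independent vectors $\zeta_e\sim\mathcal N(0,I/D)$, and replace by zero any whose norm exceeds $2$. Independently draw $\chi\sim\mathrm{Bernoulli}(1/\nu)$. With $\xi=(\chi,\zeta_1,\dots,\zeta_R)$, set
\begin{equation}\label{eq:A}
f(w;\xi)=\nu\chi\Bigl[F(w)+h\sum_{e\le R}\lambda_e^2\,\omega_e\,\ip{\zeta_e}{\rho(y_e/\sqrt h)}\Bigr].
\end{equation}
By symmetry of the $\zeta_e$, the mean is $F$. The noise of stage $e$ fades gradually as stage $e+1$ is completed.

\paragraph{Type B (finite sums).}
Split $\R^D$ into $h$ orthogonal subspaces of equal dimension. For each $j\le TR$ and $i\le h$, choose a unit vector $\theta_{j,i}$ in subspace $i$ and a mark $l_{j,i}\in\{1,\dots,\nu\}$. Put $\theta_j=h^{-1/2}\sum_i\theta_{j,i}$. The $h\nu$ components are
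\begin{equation}\label{eq:B}
f_{i,l}=F+\frac14\sum_{j\le TR}\lambda_{e(j)}^2a_j
\Bigl[\nu\sqrt h\,\mathbf 1_{\{l=l_{j,i}\}}\bigl(1-\ip{\theta_{j,i}}{\rho(y_{e(j)})}\bigr)-\bigl(\sqrt h-s_j\bigr)\Bigr].
\end{equation}
Each bracket averages to zero over $(i,l)$, so the mean is $F$. If $h=\nu=1$, the only component is $F$ itself.

\subsection{Verification of the assumptions}

The first two lemmas hold for every choice of the hidden data and at every $w$.

\begin{lem}\label{lem:F}
The function $F$ is nonnegative and $O(1)$-smooth, $F(0)\le T/3$, and
\begin{equation}\label{eq:sandwich}
\frac{T}{288}\sum_{e\le R}\lambda_e^2\omega_e\ \le\ F\ \lesssim\ T\norm{\nabla F}^2 .
\end{equation}
In each stage $e$ at most one $a_j$ is positive, and if one is, then $\omega_e\ge3/4$.
\end{lem}

\begin{lem}\label{lem:losses}
There is a universal $C_1$ such that $F$ is $C_1$-smooth, satisfies \eqref{eq:PL} with constant $1/(C_1T)$, and the following hold.
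\begin{itemize}
\item[(A)] If $T\ge C_1h$, the losses \eqref{eq:A} are nonnegative and $C_1\nu$-smooth.
\item[(B)] If $T\ge C_1\sqrt h$, the losses \eqref{eq:B} are nonnegative and $C_1\nu\sqrt h$-smooth.
\end{itemize}
In both cases \eqref{eq:growth} holds with constant $C_1h\nu$.
\end{lem}

\begin{lem}\label{lem:hard}
Let $Q\le h\nu TR/4096$, and let $D$ be sufficiently large. Consider any algorithm making at most $Q$ queries, either with fresh samples of type A or with chosen components of type B. In the second case a query may return a germ. For some choice of the hidden data, the output satisfies $F\ge4^{-R}T/288$ with probability greater than $1/2$.
\end{lem}

\section{Conclusions}\label{sec:conclusions}

For nonconvex losses, small sample gradients at the solution remove the noise floor of SGD. They do not remove the cost of the noise met on the way there. That cost is measured by the constant $N$ of \cite{source}. With fresh samples it must be paid in full, and reuse lowers it only when $\sqrt N$ exceeds $L/L_F$.

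These are worst-case statements. The instances have high dimension, depend on the target accuracy, and have only Lipschitz gradients. They are therefore consistent with faster local rates near a fixed regular minimizer \cite{aiming,KK}, and they do not show that any particular network is hard to train. They do show that an explanation of large-step SGD must use more than smoothness, interpolation and the PL inequality. Our construction does not cover least-squares models whose tangent kernel is uniformly positive definite, which form a smaller class.

\clearpage
\section*{Appendix}

\section*{Useful Lemmas}

An $L$-smooth function satisfies $f(w+v)\le f(w)+\ip{\nabla f(w)}{v}+\frac L2\norm v^2$. If $f\ge0$, taking $v=-\nabla f(w)/L$ gives $\norm{\nabla f}^2\le2Lf$. In particular, $(\alpha')^2\lesssim\alpha$.

The Jacobian of $\rho$ is
\begin{equation}\label{eq:J}
J(x)=\frac{I-\rho(x)\rho(x)^\top}{\sqrt{1+\norm x^2}}.
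\end{equation}
It has norm at most $1$ and is $O(1)$-Lipschitz, uniformly in $D$.

\begin{lem}\label{lem:block}
Let $u$ be a unit vector, $x\in\R^D$ and $a\ge0$. Suppose that $a=0$ if $\ip u{\rho(x)}>1/2$. Then $v=\nabla\psi(x)-aJ(x)u$ satisfies $\norm v^2\gtrsim\min\{a,1\}^2+\psi(x)$.
\end{lem}

\begin{proof}
Put $r=\norm x$ and $z=\ip u{\rho(x)}$. If $z\le1/2$, then
\[
\ip{J(x)u}{u-x}=\frac{1-z^2}{\sqrt{1+r^2}}-\frac z{1+r^2}\ge\frac1{4(1+r^2)^{3/2}}.
\]
For $z\ge0$ this uses $1-z^2-z\ge1/4$, and for $z<0$ it uses $1-z^2\ge1/(1+r^2)$. Also $\ip{\nabla\psi(x)}{x-u}\ge2(r-1)_+^2$. Hence
\[
(r+1)\norm v\ge\ip v{x-u}\ge\frac a{4(1+r^2)^{3/2}}+2(r-1)_+^2 .
\]
If $r>2$, this gives $\norm v\ge\frac23(r-1)\ge\frac23$. If $r\le2$, it gives $a\lesssim\norm v$, and then $2\sqrt{\psi(x)}=\norm{\nabla\psi(x)}\le\norm v+a\lesssim\norm v$.
\end{proof}

\begin{lem}\label{lem:search}
Fix $h,m,Q$ with $m-1\le h/256$. Let $\theta$ be uniform on the unit sphere of $\R^D$. Let $Y_t=\theta/\sqrt h+\zeta^{(t)}$ for $1\le t<m$, with independent $\zeta^{(t)}\sim\mathcal N(0,I/D)$. An algorithm sees all the $Y_t$. It then chooses $v_1,\dots,v_Q$ in the unit ball, learning $\ip\theta{v_t}$ after each choice. Then
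\[
\mathbb P\bigl(\max_t\ip\theta{v_t}\ge1/8\bigr)\to0\qquad(D\to\infty),
\]
uniformly over algorithms.
\end{lem}

\begin{proof}
Fix the algorithm's randomness. Let $P_t$ be the orthogonal projection onto the span of the $Y$'s and $v_1,\dots,v_t$. As $D\to\infty$, the Gram matrix of the $Y$'s tends in probability to $I+\mathbf 1\mathbf 1^\top/h$, and $\ip\theta{Y_t}\to1/\sqrt h$. Therefore
\[
\norm{P_0\theta}^2\to\frac{m-1}{h+m-1}\le\frac1{256}.
\]
The likelihood of the $Y$'s depends on $\theta$ only through $P_0\theta$. Given the $Y$'s and $P_0\theta$, the remainder $\theta-P_0\theta$ is thus uniform on a sphere in $\ker P_0$.

The vector $v_{t+1}$ is determined by the $Y$'s and $P_0\theta,\dots,P_t\theta$. By induction, given this information, $\theta-P_t\theta$ is uniform on a sphere of radius at most $1$ in $\ker P_t$. So each step increases $\E\norm{P_t\theta}^2$ by at most $1/(D-m-Q)$. It follows that $\norm{P_Q\theta}^2-\norm{P_0\theta}^2\to0$ in probability. Finally, $\ip\theta{v_t}\le\norm{P_Q\theta}$.
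\end{proof}

The next lemma is the usual estimate for PAGE \cite{PAGE}. The method has integer parameters $M,B\ge1$ and step $\eta=1/(4L\sqrt M)$. It sets $w_0=0$ and $w_{t+1}=w_t-\eta v_t$. A \emph{refresh} sets $v_t$ to the mean of $B$ fresh sample gradients at $w_t$. The method refreshes at $t=0$, and independently with probability $1/M$ at each later step. Otherwise it draws a new $\xi$ and sets
\[
v_t=v_{t-1}+\nabla f(w_t;\xi)-\nabla f(w_{t-1};\xi).
\]

\begin{lem}\label{lem:page}
Let the losses be nonnegative and $L$-smooth, with $F(0)\le\Delta$. Put
\[
G_t=\E\norm{\nabla F(w_t)}^2,\qquad
\delta_t=\E\norm{v_t-\nabla F(w_t)}^2,\qquad
\Phi_t=\E F(w_t)+\eta M\delta_t .
\]
Let $V_t$ be the mean squared error of a refresh at $w_t$. If $B\ge M$, then $\Phi_0\le2\Delta$ and
\begin{equation}\label{eq:page}
\Phi_{t+1}\le\Phi_t-\tfrac\eta2G_t-\tfrac\eta2\delta_t-\tfrac\eta4\E\norm{v_t}^2+\eta V_{t+1}.
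\end{equation}
\end{lem}

\begin{proof}
We have $\delta_0\le2L\Delta/B$, which gives the bound on $\Phi_0$. Smoothness and polarization give
\[
\E F(w_{t+1})\le\E F(w_t)-\tfrac\eta2G_t+\tfrac\eta2\delta_t-\tfrac\eta2(1-\eta L)\E\norm{v_t}^2 .
\]
A step without a refresh adds to the error a conditionally centered vector with second moment at most $L^2\eta^2\norm{v_t}^2$. Hence
\[
\delta_{t+1}\le V_{t+1}/M+(1-1/M)\delta_t+L^2\eta^2\E\norm{v_t}^2 .
\]
Multiply this by $\eta M$ and add it to the previous inequality, using $\eta L\le1/4$ and $ML^2\eta^2=1/16$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:F}}

\emph{Values.} The coefficient of $\gamma_j$ in \eqref{eq:F} lies in $[0,\phi(z_j)]$, because $0\le(1+s_j)/4\le1/2\le\phi(z_j)$. Hence
\[
F\ge\sum_j\lambda_{e(j)}^2(1-\phi(z_j))\ge0,\qquad F(0)\le\sum_j\lambda_{e(j)}^2\le T/3 .
\]
Now $1-\phi(z)\ge(1-\alpha(z))/72$ and $\lambda_{e+1}^2=\lambda_e^2/4$. This gives the left side of \eqref{eq:sandwich}.

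\emph{Locks.} Suppose that $a_j>0$, with $j$ in stage $e$. Then $s_j<1/4$ and $S_j<1/4$. Thus $z_k<1/4$ for $j\le k\le T(e+1)$, and all later gates of stage $e$ are zero. So at most one $a_j$ is positive in the stage. The bound $S_j<1/4$ also gives $\omega_e\ge3/4$.

Wherever $a_j=0$, all its derivatives vanish. Indeed, one of its factors is then zero, and $\beta$ and $1-\alpha$ are flat on their zero sets.

\emph{Smoothness.} All functions involved have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. In normalized variables, $\nabla^2S_j$ is block diagonal with bounded blocks, and
\[
\norm{\nabla S_j}^2\le\sum_{k=j}^{T(e(j)+1)}\alpha'(z_k)^2\lesssim S_j .
\]
Since $S_j<1/4$ wherever $a_j>0$, the first and second derivatives of $a_j$ are $O(1)$ in normalized variables. Write the $j$th bracket of \eqref{eq:F} as
\[
\bigl(1-\gamma_j\phi(z_j)+\psi(x_j)\bigr)+a_j\Bigl(\phi(z_j)-\frac{1+s_j}4\Bigr).
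\]
The first part involves two consecutive blocks. The second involves only stages $e(j)-1$, $e(j)$ and $e(j)+1$, whose scales are within a factor $2$ of $\lambda_{e(j)}$. After multiplication by $\lambda_{e(j)}^2$, both parts have Hessian $O(1)$ with respect to $w$. So does each term $\lambda_e^2\psi(y_e)$. At any point, each block occurs in $O(1)$ terms with nonzero Hessian. Hence $\norm{\nabla^2F}\lesssim1$.

\emph{The PL inequality.} Regard
\[
W=\sum_j\lambda_{e(j)}^2\gamma_j\Bigl((1-\ell_j)\phi(z_j)+\ell_j\frac{1+s_j}4\Bigr)
\]
as a function of the scores. It is nondecreasing in each of them. This is because gates are nondecreasing, locks are nonincreasing, and $\phi(z_j)\ge(1+s_j)/4$. Therefore
\[
A_j:=\lambda_{e(j)}^{-2}\frac{\partial W}{\partial z_j}\ge\gamma_j(1-\ell_j)\phi'(z_j),\qquad
B_j:=\lambda_{e(j)}^{-2}\frac{\partial W}{\partial s_j}\ge\frac{a_j}4,
\]
where we put $B_j=0$ in the last stage.

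We have $A_j=0$ if $z_j>1/2$. We also have $B_j=0$ unless $a_j>0$. Thus at most one $B_j$ is nonzero in each stage, and for that one $s_j<1/4$. The blocks of $\nabla F(w)$ are
\[
\lambda_{e(j)}\bigl(\nabla\psi(x_j)-A_jJ(x_j)u_j\bigr)
\quad\text{and}\quad
\lambda_e\Bigl(\nabla\psi(y_e)-\sum_{j:\,e(j)=e}B_jJ(y_e)\theta_j\Bigr).
\]
Lemma~\ref{lem:block} applies to each block and yields
\begin{equation}\label{eq:grad}
\norm{\nabla F}^2\gtrsim\sum_j\lambda_{e(j)}^2\bigl(\min\{A_j,1\}^2+\min\{B_j,1\}^2+\psi(x_j)\bigr)+\sum_e\lambda_e^2\psi(y_e).
\end{equation}
This controls all the $\psi$ terms of $F$.

Let $j$ be the first link with $z_j<3/8$, or $j=T(R+1)+1$ if there is none. For $k<j$ we have $\gamma_k=1$ and $\ell_k=0$. The rest of bracket $k$ is then
\[
1-\phi(z_k)=\tfrac98\phi'(z_k)^2\le\tfrac98\min\{A_k,1\}^2,
\]
so \eqref{eq:grad} controls these terms too.

If $j\le T(R+1)$, the remaining terms total at most $\sum_{k\ge j}\lambda_{e(k)}^2\le\frac43T\lambda_{e(j)}^2$. Here $\gamma_j=1$ and $\phi'(z_j)\ge1/18$. If $\ell_j\le1/2$, then $A_j\ge1/36$; otherwise $B_j\ge1/8$. In both cases \eqref{eq:grad} gives $\lambda_{e(j)}^2\lesssim\norm{\nabla F}^2$. This proves the right side of \eqref{eq:sandwich}. \qed

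\section*{Proof of Lemma~\ref{lem:losses}}

The claims about $F$ follow from Lemma~\ref{lem:F}. Put $\Omega=\sum_e\lambda_e^2\omega_e$. By \eqref{eq:sandwich}, $\Omega\le288F/T$ and $\Omega\lesssim\norm{\nabla F}^2$.

\emph{Type A.} Let $Z$ be the term added to $F$ inside the bracket of \eqref{eq:A}. Then $|Z|\le2h\Omega\le576hF/T$, so $f\ge0$ when $T\ge576h$.

In normalized variables,
\[
\norm{\nabla\omega_e}^2\lesssim\omega_e/T,\qquad\norm{\nabla^2\omega_e}\lesssim1/T,
\]
where the first bound uses $(\alpha')^2\lesssim1-\alpha$. The function $\ip{\zeta_e}{\rho(y_e/\sqrt h)}$ has value $O(1)$, gradient $O(h^{-1/2})$ and Hessian $O(1/h)$. Different summands of $Z$ involve disjoint blocks. With respect to $w$, and since $h\le T$, we obtain
\[
\norm{\nabla^2Z}\lesssim h/T+\sqrt{h/T}+1\lesssim1,\qquad
\norm{\nabla Z}^2\lesssim\sum_e\lambda_e^2\bigl(h^2\omega_e/T+h\omega_e^2\bigr)\lesssim h\Omega .
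\]
Hence $f$ is $O(\nu)$-smooth and $\E\norm{\nabla f}^2=\nu\,\E\norm{\nabla F+\nabla Z}^2\lesssim h\nu\norm{\nabla F}^2$.

\emph{Type B.} Each bracket in \eqref{eq:B} is at least $-2\sqrt h$. By Lemma~\ref{lem:F},
\[
\sum_{j:\,a_j>0}\lambda_{e(j)}^2\le\tfrac43\Omega .
\]
Hence $f_{i,l}\ge F-\frac23\sqrt h\,\Omega\ge(1-192\sqrt h/T)F$, which is nonnegative when $T\ge192\sqrt h$.

In normalized variables, bracket $j$ and its first two derivatives are $O(\nu\sqrt h\,\mathbf 1_{\{l=l_{j,i}\}}+\sqrt h)$. The bounds on $a_j$ and the bounded overlap in the preceding proof show that $f_{i,l}$ is $O(\nu\sqrt h)$-smooth. They also give
\[
\norm{\nabla f_{i,l}-\nabla F}^2\lesssim\sum_{j:\,a_j>0}\lambda_{e(j)}^2\bigl(\nu^2h\,\mathbf 1_{\{l=l_{j,i}\}}+h\bigr).
\]
Each indicator has mean $1/\nu$ over $(i,l)$. The average of the right side is therefore $O(h\nu\Omega)=O(h\nu\norm{\nabla F}^2)$. \qed

\section*{Proof of Lemma~\ref{lem:hard}}

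Choose all hidden data independently and uniformly. This means the $u_j$ together with the $\theta_j$ for type A, and the $u_j$ together with the $\theta_{j,i}$ and $l_{j,i}$ for type B. Treat the output as a last, unanswered query. All limits below are taken as $D\to\infty$ with $T,R,h,\nu,Q$ fixed, and they are uniform over algorithms.

\emph{Step 1: the blind run.} For $j\le TR$, call a point \emph{$j$-blind} if
\[
z_k<1/8\ \text{ for all }k\ge j,\qquad s_j<1/8 .
\]
Define $f^{(j)}$ from \eqref{eq:A} or \eqref{eq:B} by replacing $\alpha(z_k)$ and $\beta(z_k)$ for all $k\ge j$, and also $\alpha(s_j)$, with zero. Then $f=f^{(j)}$ in a neighborhood of every $j$-blind point.

In $f^{(j)}$ we have $\ell_j=1$, $\gamma_k=0$ for $k>j$, and $\omega_{e(j)}=1$. Thus $f^{(j)}$ involves no $u_k$ with $k\ge j$, and no key or mark of a link $k>j$.

Put $m=\lfloor h/256\rfloor+1$. The \emph{blind run} proceeds in rounds $j=1,\dots,TR$. At the start of round $j$, all hidden data of earlier links are revealed. Queries in this round are answered using $f^{(j)}$, with the Gaussians of type A left untruncated. The round ends after its $m$th \emph{informative} query, defined as follows.
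\begin{itemize}
\item For type A, a query is informative if $\chi=1$.
\item For type B, a query is informative if it is the first one in the round to ask for the component $(i,l_{j,i})$, for some $i$.
\end{itemize}
The run stops if round $TR$ ends.

With probability tending to one, no Gaussian drawn has norm above $2$. On this event, the blind run and the real run agree as long as each query in round $j$ is $j$-blind. We show that all queries are blind with probability tending to one, and that the run is unlikely to complete round $TR$.

\emph{Step 2: the scores $z_k$.} The queries of round $j$ are independent of $u_k$ for $k\ge j$. At each such query, $\E z_k^2\le1/D$. By a union bound, all the required inequalities $z_k<1/8$ hold with probability tending to one.

\emph{Step 3: the key, type A.} Condition on the history before round $j$ and on the revealed data. These are independent of $\theta_j$. Write $e=e(j)$ and $y=y_e$. An uninformative query returns zero. At an informative query,
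\[
f^{(j)}/\nu=U+\lambda_e^2\Bigl(-\frac{\gamma_j}4\ip{\theta_j}{\rho(y)}+h\ip{\zeta_e}{\rho(y/\sqrt h)}\Bigr),
\]
where $U$ involves neither $\theta_j$ nor $\zeta_e$. At the query point, define the known number
\[
\tau=\frac{\gamma_j}{4\sqrt h}\Bigl(\frac{1+\norm y^2/h}{1+\norm y^2}\Bigr)^{1/2}\le\frac1{\sqrt h}.
\]
The $y$-gradient of the expression in large parentheses is
\[
\sqrt h\,J(y/\sqrt h)(\zeta_e-\tau\theta_j)
+\Bigl(\tau\sqrt h\,J(y/\sqrt h)-\frac{\gamma_j}4J(y)\Bigr)\theta_j .
\]
By \eqref{eq:J} and the choice of $\tau$, the matrix in the second term is a multiple of $yy^\top$. So this gradient is determined by $\zeta_e-\tau\theta_j$ and $s_j=\ip{\theta_j}{\rho(y)}$. The same two quantities determine the value of the expression, and also its gradient in $x_{j-1}$. They therefore determine the whole answer, given the independent noise of the other stages.

Let $Y_t$ be as in Lemma~\ref{lem:search}, with $\theta=\theta_j$. At the $t$th informative query of the round, $t<m$, we can generate $\zeta_e-\tau\theta_j$ as
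\[
-\tau\sqrt h\,Y_t+\sqrt{1-\tau^2h}\,\zeta',\qquad\zeta'\sim\mathcal N(0,I/D)\ \text{independent}.
\]
Given $\theta_j$ and the past, this has the correct law $\mathcal N(-\tau\theta_j,I/D)$. The $m$th informative answer influences no query of this round. Thus Lemma~\ref{lem:search} applies, with the vectors $\rho(y)$ as measurements. It shows that $s_j<1/8$ throughout the round with probability tending to one.

\emph{Step 4: the key, type B.} In $f^{(j)}_{i,l}$, the term $\lambda_{e(j)}^2\gamma_js_j/4$ from \eqref{eq:B} cancels the term containing $s_j$ in $F$. Hence $f^{(j)}_{i,l}$ depends on the hidden data of link $j$ only through whether $l=l_{j,i}$ and, if so, through $\theta_{j,i}$. We reveal exactly this information after each query. It determines the entire function $f^{(j)}_{i,l}$, and in particular its germ.

Before any query of round $j$, let $\mathcal I$ be the set of $i$ for which $\theta_{j,i}$ has been revealed. Then $|\mathcal I|\le m-1\le h/256$. The other $\theta_{j,i}$ are still independent and uniform. By orthogonality,
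\[
s_j\le\sqrt{|\mathcal I|/h}+h^{-1/2}\sum_{i\notin\mathcal I}\ip{\theta_{j,i}}{\rho(y_{e(j)})}.
\]
The first term is at most $1/16$. The second is centered and has variance at most $1/D$. So $s_j<1/8$ throughout the round with probability tending to one.

\emph{Step 5: counting.} For type A, the expected number of informative queries is at most $Q/\nu$.

For type B, fix a round $j$ and an index $i$, and consider the distinct values of $l$ that are tried. If the first $k-1$ have missed $l_{j,i}$, the $k$th hits it with probability $1/(\nu-k+1)$. This is at most $2/\nu$ when $k\le\nu/2$. Summed over all $(j,i)$, such early hits number at most $2Q/\nu$ in expectation. A hit with $k>\nu/2$ uses more than $\nu/2$ queries devoted to the pair $(j,i)$, so there are at most $2Q/\nu$ of those.

In both cases the expected count is at most $4Q/\nu$. Completing round $TR$ requires $mTR\ge hTR/256$ informative queries. By Markov's inequality, this has probability at most $1024Q/(h\nu TR)\le1/4$.

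Consequently, with probability at least $3/4-o(1)$, the real output is $j$-blind for some $j\le TR$. Then $\omega_R=1$, and \eqref{eq:sandwich} gives $F\ge4^{-R}T/288$. Averaging over the hidden data gives a fixed choice with the claimed property. \qed

\section*{Proof of Theorem~\ref{thm:fresh}}

\emph{Upper bound.} With $b=1$ and $\eta=1/(L_FN)$, smoothness, \eqref{eq:growth} and \eqref{eq:PL} give
\begin{equation}\label{eq:sgd}
\E[F(w_{t+1})\mid w_t]\le F(w_t)-\frac{\norm{\nabla F(w_t)}^2}{2L_FN}\le\Bigl(1-\frac1{N\kappa_F}\Bigr)F(w_t).
\end{equation}
Iterate and apply Markov's inequality.

\emph{Scaling.} From now on, take $C_1\ge600$ to be an integer at least twice as large as Lemma~\ref{lem:losses} requires. Put $\kappa_0=C_1^6$.

Replace each loss $f(w)$ by $(3\Delta/T)f(w/s)$, with $s$ chosen so that $3\Delta/(Ts^2)=\mu C_1T$. The new problem satisfies \eqref{eq:PL} and $F(0)\le\Delta$. Its smoothness constants are multiplied by $\mu C_1T$, and its growth constant is unchanged.

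Let $R$ be the largest integer with $4^{-R}\Delta/96>\epsilon$. Since $\epsilon\le\Delta/400$, we have $R\ge1$ and $R\gtrsim\log(\Delta/\epsilon)$. If the scaled problem lies in $\mathcal P$, Lemma~\ref{lem:hard} shows that the complexity is at least of order
\begin{equation}\label{eq:lower}
h\nu T\log(\Delta/\epsilon).
\end{equation}

\emph{Parameters.} Put $T=\lfloor\kappa_F/C_1^2\rfloor$ and $N_0=N/(2C_1^3)$. The scaled $F$ is then $L_F$-smooth.

If $N_0<1$, take $f=F$. This is type B with $h=\nu=1$ and has growth constant $1$. Since $N\lesssim1$, \eqref{eq:lower} proves the claim.

Otherwise use type A with
\[
h=\lfloor\min\{N_0,T/C_1\}\rfloor,\qquad\nu=\lfloor N_0/h\rfloor .
\]
Then $T\ge C_1h$ and $N_0/2\le h\nu\le N_0$. By Lemma~\ref{lem:losses}, the losses are nonnegative and satisfy \eqref{eq:growth}.

They are $L$-smooth provided $C_1^2T\nu\le\kappa$. If $h=\lfloor N_0\rfloor$, then $\nu=1$ and this holds. Otherwise $h\ge T/(2C_1)$, so $C_1^2T\nu\le2C_1^3N_0=N\le\kappa$. Now \eqref{eq:lower} is of order $N\kappa_F\log(\Delta/\epsilon)$. \qed

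\section*{Proof of Theorem~\ref{thm:step}}

Take $C=400C_1^4$. The range of step sizes is nonempty only if $N\ge Cb/2$, so $N_0\ge1$. Use the type A instance of the preceding proof with $R=1$. Since $\kappa_F=\kappa$, it has $h=\lfloor N_0\rfloor$ and $\nu=1$.

In unscaled variables the step size is $\eta\mu C_1T\in[\eta L/(2C_1),\eta L/C_1]$. From here on we call this number $\eta$. It satisfies
\begin{equation}\label{eq:steprange}
\eta\le1/300,\qquad\eta h/b\ge48 .
\end{equation}

As long as all $x_j=0$ and $s_1<1/8$, the gradients in the $x_j$ vanish. The block $y=y_1$ then follows
\[
y^+=y+\tfrac\eta4J(y)\theta_1-\eta\nabla\psi(y)-\eta\sqrt h\,J(y/\sqrt h)\bar\zeta,
\]
where $\bar\zeta$ is the batch mean of $\zeta_1$. Consider this recursion on its own, started at $y=0$. Put
\[
p=\ip{\theta_1}y,\qquad q=\norm{y-p\theta_1},\qquad r^2=p^2+q^2 .
\]
As $D\to\infty$, we have $\norm{\bar\zeta}^2\to1/b$ in probability, and the inner products of $\bar\zeta$ with $\theta_1$ and $y$ tend to zero. By \eqref{eq:J} and induction, over the finite horizon $H$ the pair $(p,q)$ converges in probability to the solution of
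\[
p^+=\tau p+a,\qquad(q^+)^2=\tau^2q^2+\sigma^2,
\]
where
\[
a=\frac\eta{4\sqrt{1+r^2}},\qquad
\tau=1-\frac{2\eta(r-1)_+}r-\frac{ap}{1+r^2},\qquad
\sigma^2=\frac{\eta^2h}{b(1+r^2/h)}.
\]
The fraction $(r-1)_+/r$ is read as zero at $r=0$.

We claim that the region $q^2\le h$, $0\le p\le q/16$ is invariant. In this region $0\le\tau\le1$ and $r^2\le2h$. By \eqref{eq:steprange}, $16\eta\le\sigma^2\le\eta^2h$.

If $q^2\le h/2$, then $(q^+)^2\le h/2+\eta^2h\le h$. If $q^2>h/2$, then $r\ge2$ and $\tau\le1-\eta$, so $(q^+)^2\le(1-\eta)h+\eta^2h\le h$. Next,
\[
2\tau pa+a^2\le\frac\eta{32}+\frac{\eta^2}{16}\le\frac\eta{16}\le\frac{\sigma^2}{256}.
\]
Hence $p^+\ge0$ and $(p^+)^2\le(\tau^2q^2+\sigma^2)/256$. This proves the claim.

In the limit, $s_1=p/\sqrt{1+r^2}\le1/16$ at every step. For large $D$, with probability at least $0.99$, the actual run therefore has $s_1<1/8$ and all $x_j=0$ up to time $H$. Gates $2,\dots,T$ remain closed, so the unscaled loss is at least $(T-1)/4$. After scaling it is at least $\Delta/2$. \qed

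\section*{Proof of Theorem~\ref{thm:reuse}}

\emph{Upper bound.} Theorem~\ref{thm:fresh} gives the term $N\kappa_F$. For the other term, use Lemma~\ref{lem:page} with $M=\lceil N\rceil$ and $B=8M$. By \eqref{eq:growth} and smoothness,
\[
V_{t+1}\le G_{t+1}/8\le G_t/4+\E\norm{v_t}^2/64 .
\]
Thus \eqref{eq:page} becomes
\begin{equation}\label{eq:page2}
\Phi_{t+1}\le\Phi_t-\tfrac\eta4G_t-\tfrac\eta2\delta_t .
\end{equation}
By \eqref{eq:PL} and $\eta\mu\le1/M$, the right side is at most $(1-\eta\mu/2)\Phi_t$.

After $O(\sqrt N\kappa\log(\Delta/\epsilon))$ steps we have $\E F(w_t)\le\epsilon/4$. The initial refresh costs $8M\lesssim\sqrt N\kappa$ queries, and each later step costs at most $10$ in expectation. Stop the method at four times its expected cost. Two applications of Markov's inequality give success probability at least $1/2$.

For a finite sum with $n<N$, gradient descent costs $O(n\kappa_F\log(\Delta/\epsilon))$. Alternatively, take $M=n$ and refresh with the exact gradient. Then $\delta_0=V_t=0$, and the same argument gives $O(\sqrt n\kappa\log(\Delta/\epsilon))$.

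\emph{Lower bound.} Use the scaling and the number $N_0$ from the proof of Theorem~\ref{thm:fresh}. Put
\[
T=\Bigl\lfloor C_1^{-2}\min\bigl\{\kappa_F,\ \kappa/\sqrt N\bigr\}\Bigr\rfloor .
\]
Since $\kappa/\sqrt N\ge\sqrt\kappa\ge C_1^3$, we have $T\ge C_1$. The scaled $F$ is $L_F$-smooth. If $N_0<1$, take $f=F$ as before. Otherwise use type B with
\[
h=\lfloor\min\{N_0,(T/C_1)^2\}\rfloor,\qquad\nu=\lfloor N_0/h\rfloor .
\]
Then $T\ge C_1\sqrt h$ and $N_0/2\le h\nu\le N_0$, so the losses are nonnegative and satisfy \eqref{eq:growth}.

They are $L$-smooth provided $C_1^2T\nu\sqrt h\le\kappa$. If $h=\lfloor N_0\rfloor$, then $\nu=1$ and $C_1^2T\sqrt h\le C_1^2T\sqrt N\le\kappa$. Otherwise $\sqrt h\ge T/(2C_1)$, and
\[
C_1^2T\nu\sqrt h\le C_1^2TN_0/\sqrt h\le2C_1^3N_0\le\kappa .
\]
Now \eqref{eq:lower} is of order $\min\{N\kappa_F,\sqrt N\kappa\}\log(\Delta/\epsilon)$.

For sums with exactly $n$ terms, carry out this construction with $\min\{N,n\}$ in place of $N$. It has $h\nu\le n$ components. Repeat each one $\lfloor n/(h\nu)\rfloor$ times, and fill the remaining places with zero functions. Multiply all terms by the factor in $[1,2]$ that restores the mean $F$. This at most doubles the smoothness and growth constants of the losses, which our choice of $C_1$ allows. When $f=F$, we simply have $n$ copies of $F$. Each query to the new sum can be answered with at most one query to the old one, so the lower bound carries over. \qed

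\section*{Proof of Corollaries~\ref{cor:fresh} and~\ref{cor:reuse}}

Divide the formula of Theorem~\ref{thm:fresh} by that of Theorem~\ref{thm:reuse}, and use $\kappa_F/\kappa=L_F/L$. By \eqref{eq:auto}, having no growth assumption is the case $N=\kappa$. In that case $\sqrt N\,L_F/L=L_F/\sqrt{L\mu}$. \qed

\section*{Proof of Corollary~\ref{cor:stationary}}

\emph{Lower bounds.} Put $\mu=200\epsilon/\Delta$, so that $\kappa=K/200$. Apply Theorems~\ref{thm:fresh} and~\ref{thm:reuse} with $L_F=L$, growth constant $\min\{N,\kappa\}$ and target loss $\Delta/400$. By \eqref{eq:PL}, a point with $\norm{\nabla F}^2\le\epsilon$ has $F\le\Delta/400$.

The hard instances belong to the class in the corollary. Indeed, $F$ vanishes at $x_j=u_j$, $y_e=0$, and \eqref{eq:PL} makes every stationary point a zero of $F$.

\emph{Upper bounds.} Run the method for $H$ steps and output a uniformly chosen iterate. By Markov's inequality, it suffices to make the average of $G_t=\E\norm{\nabla F(w_t)}^2$ at most $\epsilon/4$. PAGE is stopped at four times its expected cost, as above.

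Suppose that $N\le K$. Summing the first inequality in \eqref{eq:sgd} gives $\sum_tG_t\le2LN\Delta$ for SGD. Summing \eqref{eq:page2} gives $\sum_tG_t\lesssim L\sqrt N\Delta$ for PAGE. These yield $O(NK)$ and $O(\sqrt NK)$ queries.

Suppose that $N>K$. We use only $\E\norm{\nabla f}^2\le2LF$. As in \cite{KR}, SGD with $\eta=1/(L\sqrt H)$ satisfies
\[
\E F(w_{t+1})\le(1+1/H)\,\E F(w_t)-\eta G_t .
\]
Hence $\E F(w_t)\le3\Delta$ for $t\le H$, and $\eta\sum_{t<H}G_t\le4\Delta$. So $H=O(K^2)$ suffices.

For PAGE, take $M=\lceil K\rceil$, $H=\lceil128M^{3/2}\rceil$ and $B=\lceil H/\sqrt M\rceil$. Then
\[
\eta V_t\le2\eta L\Phi_t/B\le\Phi_t/(2H).
\]
Summing \eqref{eq:page} gives $\max_{t\le H}\Phi_t\le2\Delta+\frac12\max_{t\le H}\Phi_t$. This maximum is therefore at most $4\Delta$. Summing once more gives $\frac\eta2\sum_{t<H}G_t\le4\Delta$. The average of $G_t$ is at most $32L\sqrt M\Delta/H\le\epsilon/4$, and the expected cost is at most $B+H(B/M+2)=O(K^{3/2})$. \qed

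\end{document}
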